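\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{textcomp}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lz}{\ell_0}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\dc}[2]{\tn{#1}_{(#2),\star}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cc}{\text{\normalfont\textcent}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}

\title{Exact Norm Ratios and Optimal Capra-Subgradients\\
for the $\ell_0$ Pseudonorm}
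\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\lz$ pseudonorm of a vector in $\RR^d$ is the size of its support.
Given a source norm, Chancelier and De~Lara computed the Capra-biconjugates
and Capra-subdifferentials of functions of~$\lz$, and deduced lower bounds in
the form of ratios of two norms. We turn these bounds into identities and we
optimize them over all source norms. First, for any source norm, the
Capra-biconjugate is the monotone limit of shifted norm ratios, starting from
the known bound. Then, for every nondecreasing function of~$\lz$, we determine
exactly how small the shift giving equality can be, and how small the
Capra-subgradients can be, in terms of the dynamic range~$\kappa$ of the
vector. In particular, for $\Gamma$ nondecreasing, some source norm provides
$\lz$ with Capra-subgradients of dual norm at most~$\Gamma(\kappa)$ if and only
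if $d/\Gamma(1)+(d-1)\int_1^\infty \mathrm{d}R/\Gamma(R)\le1$.
Thus the growth $\kappa\ln^2\kappa$ is attainable and $\kappa\ln\kappa$ is not,
whereas an $\ell_p$ source norm, $1<p<\infty$, requires at least~$\kappa^p$.
The same conditions govern the rank of matrices.
\end{abstract}

\section{Introduction}

The \emph{$\lz$ pseudonorm}, that is, the size of the support of a vector
in~$\RR^d$, is the basic measure of sparsity. It is invariant under scaling,
and so is the ratio of two norms, which makes such ratios natural substitutes
for it. The standard example is the H\"older bound
$(\|x\|_1/\|x\|_p)^q\le\lz(x)$, where $p>1$ and $1/p+1/q=1$;
see~\cite{Lopes} for its use in statistics and~\cite{Tropp} for its matrix
version. This bound is an equality only when all nonzero components have the
same magnitude.

Chancelier and De~Lara~\cite{CD} placed such bounds within generalized
convexity. With an arbitrary source norm~$\tn{\cdot}$, they associated the
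Capra coupling~$\cc$, and they computed the Capra-conjugate, biconjugate and
subdifferential of any function $\varphi\circ\lz$. From there, they built a norm
$\tn{\cdot}_{(\varphi)}$ such that
\begin{equation}
\frac{\tn{x}_{(\varphi)}}{\tn{x}}
\le(\varphi\circ\lz)^{\cc\cc'}(x)\le\varphi\bigl(\lz(x)\bigr),
\quad\forall x\neq0,
\label{eq:known}
\end{equation}
whenever $\varphi(j)>\varphi(0)=0$ for all $j\ge1$.

Subsequent work has mostly dealt with the second inequality
in~\eqref{eq:known}. For nondecreasing~$\varphi$, it is an equality when the
source norm and its dual are orthant-strictly monotonic~\cite{CDvar}, which
extends the Euclidean case of~\cite{CDhidden}. The proof produces
Capra-subgradients as sufficiently large multiples of a normal vector to the
unit ball, a device that we also use. The Capra-subdifferential of~$\lz$ is made
explicit for the $\ell_p$ source norms in~\cite{LCD}, the rank function is
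treated in~\cite{BCDP}, and Capra-convex sets are characterized in~\cite{CDLR}.
As for the first inequality, it is shown in~\cite[Proposition~8]{BCD} that
$\tn{\cdot}_{(\varphi)}$ is the best numerator once the source norm is fixed.

As far as we know, three questions have not been addressed. Can norm ratios
recover the biconjugate, and $\lz$ itself? Which source norms give the best
ratios? How large must Capra-subgradients be? A ratio of norms is continuous
away from the origin and $\lz$ is not, so the answers must involve the
\emph{dynamic range}~$\kappa(x)$, the quotient of the largest by the smallest
nonzero magnitude in~$x$. Our main result, Theorem~\ref{th:main}, concerns any
nondecreasing functions $\varphi$ and~$T$. It gives an explicit necessary and
sufficient condition for the existence of a source norm such that
\eqref{eq:known} is upgraded to
\begin{equation}
\frac{\tn{x}_{(\varphi+t)}}{\tn{x}}-t
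=(\varphi\circ\lz)^{\cc\cc'}(x)=\varphi\bigl(\lz(x)\bigr),
\quad\forall x\neq0,\quad\forall t\ge T\bigl(\kappa(x)\bigr).
\label{eq:exact}
\end{equation}
The same condition characterizes the attainable sizes of Capra-subgradients.
It is exact in every dimension, constants included, and its necessity holds
for arbitrary norms in the numerator and in the denominator.

We proceed as follows. Sect.~\ref{sec:background} fixes notation and recalls
what we need from~\cite{CD}. In Sect.~\ref{sec:ratios}, we express the
Capra-biconjugate as a limit of norm ratios, for any source norm, and we
identify the greatest ratio below a given function of~$\lz$.
In Sect.~\ref{sec:norms}, we prove an integral inequality satisfied by every
norm, and we construct norms that are extremal for it.
Sect.~\ref{sec:main} contains the main theorem and its analogue for powers
of~$\lz$. In Sect.~\ref{sec:rank}, we apply both to the rank function.
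Classical facts on symmetric norms are collected in Appendix~\ref{sec:appendix}.

\section{The $\lz$ pseudonorm and the Capra conjugacy}
\label{sec:background}

Throughout, $d\ge2$ and $\ic{r,s}=\{r,\dots,s\}$. The canonical basis of~$\RR^d$
is $e_1,\dots,e_d$, and $\one_k=e_1+\dots+e_k$. We write $x^\downarrow$ for the
vector $(|x_1|,\dots,|x_d|)$ sorted in nonincreasing order, and
$S_j(x)=x_1^\downarrow+\dots+x_j^\downarrow$. A norm is \emph{symmetric} if it is
invariant under signed permutations of the components.

\paragraph{Dynamic range and weights.}
Let $\lz(x)$ be the number of indices~$i$ with $x_i\neq0$. For $x\neq0$ and
$R\in[1,\infty[$, we set
\[
\kappa(x)=\frac{x_1^\downarrow}{x^\downarrow_{\lz(x)}},
\qquad
\XX_R=\bigl\{x\in\RR^d\setminus\{0\}\bigm|\kappa(x)\le R\bigr\}.
\]
The sets $\XX_R$ increase with~$R$ and cover $\RR^d\setminus\{0\}$.
A \emph{weight} is a function $\varphi:\ic{1,d}\to\,]0,\infty[$; an example is
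$\Id:j\mapsto j$. If $\varphi$ is a weight, so are $\varphi+t$ and
$\varphi^\alpha$ for real $t,\alpha\ge0$. When composing a weight with~$\lz$,
we set $\varphi(0)=0$.

\paragraph{The Capra conjugacy.}
Let $\tn{\cdot}$ be a norm on~$\RR^d$, the \emph{source norm}, with dual
norm~$\tn{\cdot}_\star$. The Capra coupling is $\cc(x,y)=\scal{x}{y}/\tn{x}$ for
$x\neq0$, with $\cc(0,y)=0$. For a bounded function $f:\RR^d\to\RR$, one defines
\begin{gather*}
f^{\cc}(y)=\sup_{x}\bigl[\cc(x,y)-f(x)\bigr],\qquad
f^{\cc\cc'}(x)=\sup_{y}\bigl[\cc(x,y)-f^{\cc}(y)\bigr]\le f(x),\\
\partial_{\cc}f(x)=\bigl\{y\in\RR^d\bigm| f^{\cc}(y)=\cc(x,y)-f(x)\bigr\}.
\end{gather*}
Elements of $\partial_{\cc}f(x)$ are \emph{Capra-subgradients}. To check that $y$
is one of them, it suffices to show that $f^{\cc}(y)\le\cc(x,y)-f(x)$.

\paragraph{Dual coordinate norms and norm ratios.}
The dual coordinate-$j$ norms of~\cite[Proposition~3.3]{CD} are
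\[
\dc{y}{j}=\sup\bigl\{\scal{z}{y}\bigm|\tn{z}\le1,\ \lz(z)\le j\bigr\},
\quad j\in\ic{0,d}.
\]
They are nondecreasing in~$j$, from $0$ for $j=0$ to $\tn{y}_\star$ for $j=d$.
For any weight~$\varphi$, \cite[Proposition~4.4]{CD} states that
\begin{equation}
(\varphi\circ\lz)^{\cc}(y)=\max_{j\in\ic{0,d}}\bigl[\dc{y}{j}-\varphi(j)\bigr]\ge0,
\label{eq:conjugate}
\end{equation}
and \cite[Propositions~4.5 and~5.1]{CD} give~\eqref{eq:known} for the norm
\begin{equation}
\tn{x}_{(\varphi)}=\max\bigl\{\scal{x}{y}\bigm|
\dc{y}{j}\le\varphi(j),\ \forall j\in\ic{1,d}\bigr\}.
\label{eq:numerator}
\end{equation}

\section{Norm ratios and Capra-biconjugates}
\label{sec:ratios}

In \S\ref{sec:limit}, the source norm is fixed and the weight is shifted.
In \S\ref{sec:greatest}, the weight is fixed and the source norm is optimized.

\subsection{The Capra-biconjugate as a limit of norm ratios}
\label{sec:limit}

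The first inequality in~\eqref{eq:known} is the case $t=0$ of the following
result.

\begin{proposition}
\label{pr:limit}
Let $\tn{\cdot}$ be any source norm, $\varphi$ a weight and $x\neq0$.
For $t\ge0$, set $\rho_t(x)=\tn{x}_{(\varphi+t)}/\tn{x}-t$.
\begin{enumerate}
\item The function $t\mapsto\rho_t(x)$ is nondecreasing, and
$(\varphi\circ\lz)^{\cc\cc'}(x)=\lim_{t\to\infty}\rho_t(x)$.
\item We have $\rho_t(x)=\varphi(\lz(x))$ if and only if there is
$y\in\partial_{\cc}(\varphi\circ\lz)(x)$ with $(\varphi\circ\lz)^{\cc}(y)\le t$.
This is so, in particular, if some $y\in\partial_{\cc}(\varphi\circ\lz)(x)$
satisfies $\tn{y}_\star\le\varphi(\lz(x))+t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f=\varphi\circ\lz$. By~\eqref{eq:conjugate} and~\eqref{eq:numerator},
\begin{equation}
\rho_t(x)=\max\bigl\{\cc(x,y)-t\bigm| f^{\cc}(y)\le t\bigr\}.
\label{eq:rho}
\end{equation}

\noindent$\bullet$
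Since $f^{\cc}\ge0$, the supremum of~\eqref{eq:rho} over $t\ge0$ is
$f^{\cc\cc'}(x)$. Choose $u$ with $\tn{u}_\star=1$ and $\cc(x,u)=1$. If $y$ is
feasible in~\eqref{eq:rho} for~$t$, and if $s\ge0$, then $y+su$ is feasible for
$t+s$ by~\eqref{eq:conjugate}, and it gives the same value. Hence
$\rho_{t+s}(x)\ge\rho_t(x)$.

\noindent$\bullet$
If $\rho_t(x)=f(x)$, a maximizer~$y$ in~\eqref{eq:rho} satisfies
$f^{\cc}(y)\le t=\cc(x,y)-f(x)$, so it is a Capra-subgradient. Conversely, if
$y\in\partial_{\cc}f(x)$ and $t'=f^{\cc}(y)\le t$, then
$f(x)=\cc(x,y)-t'\le\rho_{t'}(x)\le\rho_t(x)\le f(x)$. The last assertion follows
from $f^{\cc}(y)=\cc(x,y)-f(x)\le\tn{y}_\star-f(x)$.
\end{proof}

The last inequality also shows that every Capra-subgradient at~$x$ has dual norm
at least $\varphi(\lz(x))$. The quantity to be minimized is the excess over this
value.

\subsection{The greatest norm ratio below a function of $\lz$}
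\label{sec:greatest}

For a nondecreasing weight~$\varphi$, we consider the Marcinkiewicz-type norm
(see~\cite[Chapter~2]{BS})
\[
M_\varphi(x)=\max_{j\in\ic{1,d}}\frac{S_j(x)}{\varphi(j)}.
\]

\begin{proposition}
\label{pr:greatest}
Let $\varphi$ be a nondecreasing weight.
\begin{enumerate}
\item For the source norm $M_\varphi$, we have $\tn{\cdot}_{(\varphi)}=\|\cdot\|_1$.
\item Let $N$ and $D$ be norms such that $N\le(\varphi\circ\lz)D$. For every
$x\neq0$, there is a signed permutation~$P$ with
$N(Px)/D(Px)\le\|x\|_1/M_\varphi(x)$. In particular, $\|\cdot\|_1/M_\varphi$ is the
pointwise greatest ratio of symmetric norms below $\varphi\circ\lz$.
\item Let $R\ge1$. The largest~$c$ for which two norms satisfy
$N\le(\varphi\circ\lz)D$ on~$\RR^d$ and $N\ge c\,(\varphi\circ\lz)D$ on~$\XX_R$ is
\[
c=\min_{1\le j\le k\le d}\frac{\varphi(j)}{\varphi(k)}\Bigl(1+\frac{k-j}{jR}\Bigr),
\]
and it is attained by $N=\|\cdot\|_1$, $D=M_\varphi$. We have $c=1$ if and only if
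$\varphi(k+1)/\varphi(k)\le1+1/(kR)$ for all $k\in\ic{1,d-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$
The constraints in~\eqref{eq:numerator} say that
$\scal{z}{y}\le\varphi(j)M_\varphi(z)$ whenever $\lz(z)\le j$. With $j=1$ and
$z=\pm e_i$, they give $\|y\|_\infty\le1$, as $M_\varphi(e_i)=1/\varphi(1)$.
Conversely, if $\|y\|_\infty\le1$ and $\lz(z)\le j$, then
$\scal{z}{y}\le S_j(z)\le\varphi(j)M_\varphi(z)$.

\noindent$\bullet$
The averages $\bar N$ and $\bar D$ of $N$ and $D$ over signed permutations still
satisfy $\bar N\le(\varphi\circ\lz)\bar D$. Fix~$j$, let $z$ be $x^\downarrow$ with
its last $d-j$ components set to zero, and let $r=S_d(x)/S_j(x)$. Then
$S_n(z)\le S_n(x)\le S_n(rz)$ for all~$n$, so that, by~\eqref{eq:Fan},
\[
\bar N(x)\le r\bar N(z)\le r\varphi(j)\bar D(z)\le r\varphi(j)\bar D(x).
\]
The minimum of $r\varphi(j)$ over~$j$ is $\|x\|_1/M_\varphi(x)$. The resulting
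inequality between two averages holds for at least one term.

\noindent$\bullet$
By the first two items, and since $\XX_R$ is invariant under signed
permutations, the pair $(\|\cdot\|_1,M_\varphi)$ is optimal. If $x\in\XX_R$ and
$\lz(x)=k$, then $\|x\|_1/M_\varphi(x)=\min_{j\le k}\varphi(j)S_k(x)/S_j(x)$ and
$S_k(x)/S_j(x)\ge1+(k-j)/(jR)$. Equality holds for a vector with $j$ components
equal to~$R$ and $k-j$ equal to~$1$. This gives the value of~$c$. If $c=1$, the
one-step inequalities hold. The converse follows from
\[
\prod_{n=j}^{k-1}\Bigl(1+\frac1{nR}\Bigr)
\le\prod_{n=j}^{k-1}\Bigl(1+\frac1{jR+n-j}\Bigr)=1+\frac{k-j}{jR}.\qedhere
\]
\end{proof}

For instance, take $\varphi(j)=j^{1/q}$ with $q\ge1$. Replacing $\|\cdot\|_p$ by
$M_\varphi$ in the H\"older bound improves it, and makes it an equality on all
of~$\XX_q$ instead of~$\XX_1$. Taking $\varphi=\Id+t$, we obtain
\[
\lz(x)=\frac{\|x\|_1}{M_{\Id+t}(x)}-t,\quad\forall x\in\XX_R,
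\qquad\text{if and only if}\qquad t\ge(d-1)(R-1).
\]
In these identities, the denominator has to change as~$R$ grows. A Capra
conjugacy has a single source norm, which must serve all dynamic ranges at once.
We now turn to this problem.

\section{Source norms suited to all dynamic ranges}
\label{sec:norms}

In \S\ref{sec:obstruction}, we show that what a norm achieves at different
dynamic ranges is limited by one integral inequality for each sparsity level.
In \S\ref{sec:construction}, we construct norms that attain these limits at all
levels simultaneously.

\subsection{An integral inequality valid for every norm}
\label{sec:obstruction}

For $k\in\ic{1,d-1}$ and a nonincreasing function $h:[1,\infty[\,\to[0,\infty[$,
we set
\begin{equation}
J_k(h)=(k+1)\,h(1)+k\int_1^\infty h(R)\dd R\in[0,\infty].
\label{eq:J}
\end{equation}

\begin{proposition}
\label{pr:obstruction}
Let $k$ and $h$ be as above. Let $D$ and $N_R$, $R\ge1$, be norms on~$\RR^d$ such
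that, for all $R\ge1$ and $x\in\XX_R$,
\[
\lz(x)=k+1\implies N_R(x)=D(x),\qquad
\lz(x)=k\implies N_R(x)\le\bigl(1-h(R)\bigr)D(x).
\]
Then $J_k(h)\le1$.
\end{proposition}

\begin{proof}
The assumptions are preserved when all the norms are averaged over signed
permutations, or multiplied by a common positive constant. So we suppose that
they are symmetric and that $D(\one_k)=1$. Set
\[
x^R=R\,\one_k+e_{k+1},\qquad Q(R)=D(x^R)-R.
\]
We have $Q\ge0$ by~\eqref{eq:Fan}. For $1\le R'\le R$, the vectors $x^R$, $x^{R'}$
and $\one_k$ belong to~$\XX_R$, and $x^R=x^{R'}+(R-R')\one_k$. The triangle
inequality for~$N_R$ gives $D(x^R)\le D(x^{R'})+(R-R')(1-h(R))$, that is,
\[
(R-R')\,h(R)\le Q(R')-Q(R).
\]
We sum these inequalities along a subdivision of a bounded interval $[1,L]$, let
the mesh go to zero, and then let $L\to\infty$. Since $h$ is monotone and
$Q\ge0$, we get $\int_1^\infty h\le Q(1)$.

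Next, $k\one_{k+1}$ is the sum of the $k+1$ vectors $\one_{k+1}-e_i$,
$i\in\ic{1,k+1}$, which are permutations of~$\one_k$. The triangle inequality
for~$N_1$ gives
\[
k\bigl(1+Q(1)\bigr)=kD(\one_{k+1})\le(k+1)\bigl(1-h(1)\bigr).
\]
Together, the two estimates yield $J_k(h)\le1$.
\end{proof}

\subsection{Construction of extremal source norms}
\label{sec:construction}

\begin{definition}
A \emph{profile} is a nonincreasing integrable function
$g:[1,\infty[\,\to[0,\infty[$ with $g(1)>0$. We extend it by $g=g(1)$ on $[0,1]$
and by $g(\infty)=0$. Its \emph{truncated integral} is
\[
G(\theta)=\int_0^\infty\min\bigl\{g(R),g(\theta)\bigr\}\dd R,
\quad\theta\in[1,\infty].
\]
\end{definition}

Thus $G(1)=g(1)+\int_1^\infty g$ and $G(\infty)=0$. Moreover,
\begin{equation}
G(\theta)-G(\theta')\ge\theta\bigl(g(\theta)-g(\theta')\bigr)\ge0
\quad\text{if }1\le\theta\le\theta'\le\infty,\ \theta<\infty,
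\label{eq:G}
\end{equation}
because the difference of the two integrands is nonnegative, and equals
$g(\theta)-g(\theta')$ on~$[0,\theta]$.

The norm below is a supremum of sorted weighted $\ell_1$ norms. Its weights are
produced by a recursion on the number of components, with one parameter per
step. Condition~\eqref{eq:compatible} ensures that they are nonincreasing.

\begin{proposition}
\label{pr:construction}
For $j\in\ic{1,d-1}$, let $g_j$ be a profile with truncated integral~$G_j$, let
$b_j=G_j/G_j(1)$, and let $h_j=\varepsilon_jg_j$ with $\varepsilon_j\ge0$. Suppose
that $J_j(h_j)\le1$ for all $j\in\ic{1,d-1}$, and that
\begin{equation}
b_j(\theta)\bigl(1-h_j(1)\bigr)\le b_{j-1}(\theta)\bigl(1-h_j(\theta)\bigr),
\quad\forall j\in\ic{2,d-1},\quad\forall\theta\in[1,\infty[.
\label{eq:compatible}
\end{equation}
Then there is a symmetric source norm~$\tn{\cdot}$ with the following property.
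For every $R\ge1$ and every $x\in\XX_R$, with $k=\lz(x)$, there exists $u\in\RR^d$
such that
\begin{equation}
\scal{x}{u}=\tn{x},\qquad\tn{u}_\star=1,\qquad
\dc{u}{j}\le\prod_{n=j}^{k-1}\bigl(1-h_n(R)\bigr),\quad\forall j\in\ic{1,k}.
\label{eq:certificate}
\end{equation}
\end{proposition}

\begin{proof}
\noindent$\bullet$ \emph{Normalization.}
We increase each $\varepsilon_j$ until $J_j(h_j)=1$; along the way,
$h_j(1)\le1/2$. This strengthens~\eqref{eq:certificate}. It
preserves~\eqref{eq:compatible}, because the functions $b_j$ do not change and
\[
\frac{1-\varepsilon g_j(\theta)}{1-\varepsilon g_j(1)}
=1+\frac{\varepsilon\,(g_j(1)-g_j(\theta))}{1-\varepsilon g_j(1)}
\]
is nondecreasing in~$\varepsilon$. Rescaling $g_j$, which does not change $b_j$
either, we suppose that $g_j=h_j$. The equality $J_j(h_j)=1$ then reads
\begin{equation}
1-h_j(1)=j\,G_j(1).
\label{eq:saturated}
\end{equation}
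Setting $b_0\equiv1$, we note that \eqref{eq:compatible} also holds for $j=1$, and
for $\theta=\infty$.

\medskip
\noindent$\bullet$ \emph{Definition of the norm.}
Let $\Theta$ be the set of sequences $\vartheta=(\theta_0,\dots,\theta_{d-1})$ with
$1=\theta_0\le\theta_1\le\dots\le\theta_{d-1}\le\infty$. For $\vartheta\in\Theta$ and
$i\in\ic{1,d}$, set
\[
p_i=\prod_{n=1}^{i-1}\bigl(1-h_n(1)\bigr),\qquad
w_i(\vartheta)=b_{i-1}(\theta_{i-1})\,p_i\prod_{n=i}^{d-1}\bigl(1-h_n(\theta_n)\bigr)
\in[0,1].
\]
By~\eqref{eq:compatible}, and since $b_{i-1}$ is nonincreasing, we have
\[
b_i(\theta_i)\bigl(1-h_i(1)\bigr)\le b_{i-1}(\theta_i)\bigl(1-h_i(\theta_i)\bigr)
\le b_{i-1}(\theta_{i-1})\bigl(1-h_i(\theta_i)\bigr),\quad i\in\ic{1,d-1},
\]
whence $w_{i+1}(\vartheta)\le w_i(\vartheta)$. Also, $w_1(\vartheta)>0$. Therefore,
by~\eqref{eq:sorted},
\begin{equation}
\tn{x}=\sup_{\vartheta\in\Theta}\ \scal{x^\downarrow}{w(\vartheta)}
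\label{eq:norm}
\end{equation}
is a symmetric norm, and $\tn{w(\vartheta)}_\star\le1$ for all $\vartheta\in\Theta$.

\medskip
\noindent$\bullet$ \emph{A recursion.}
By~\eqref{eq:saturated}, we have $b_j(\theta)p_{j+1}=jp_jG_j(\theta)$. It follows
that, for $z=z^\downarrow$, we have $\scal{z}{w(\vartheta)}=V_d^\vartheta(z)$, where
\begin{equation}
V_1^\vartheta(z)=z_1,\qquad
V_{j+1}^\vartheta(z)=\bigl(1-h_j(\theta_j)\bigr)V_j^\vartheta(z)
+jp_j\,G_j(\theta_j)\,z_{j+1}.
\label{eq:recursion}
\end{equation}
We claim that
\begin{equation}
0\le V_j^\vartheta(z)\le jp_jz_1,\quad\forall j\in\ic{1,d}.
\label{eq:Vbound}
\end{equation}
Nonnegativity is clear, and so is the case $j=1$. If \eqref{eq:Vbound} holds
for~$j$, then
\begin{align*}
V_{j+1}^\vartheta(z)
&\le jp_jz_1\bigl(1-h_j(\theta_j)+G_j(\theta_j)\bigr)
&&\text{(as $z_{j+1}\le z_1$)}\\
&\le jp_jz_1\bigl(1-h_j(1)+G_j(1)\bigr)
&&\text{(by~\eqref{eq:G} with $\theta=1$)}\\
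&=(j+1)p_{j+1}z_1
&&\text{(by~\eqref{eq:saturated}).}
\end{align*}

\medskip
\noindent$\bullet$ \emph{Parameters beyond the dynamic range can be lowered.}
Let $x\in\XX_R$ with $\lz(x)=k$. By symmetry, we suppose that $x=x^\downarrow$. Let
$\Theta'$ be the set of $\vartheta\in\Theta$ such that $\theta_j\le R$ for $j<k$ and
$\theta_j=\infty$ for $j\ge k$. We show that the supremum in~\eqref{eq:norm} can be
restricted to~$\Theta'$.

Given $\vartheta\in\Theta$, define $\vartheta'\in\Theta'$ by
$\theta'_j=\min\{\theta_j,R\}$ for $j<k$ and $\theta'_j=\infty$ for $j\ge k$. We prove
by induction that $V_j^{\vartheta'}(x)\ge V_j^\vartheta(x)$. Equality holds for
$j=1$. If the inequality holds for~$j$, then, by~\eqref{eq:recursion}, the
difference $V_{j+1}^{\vartheta'}(x)-V_{j+1}^\vartheta(x)$ is at least
\[
\delta_j=\bigl(G_j(\theta'_j)-G_j(\theta_j)\bigr)jp_jx_{j+1}
-\bigl(h_j(\theta'_j)-h_j(\theta_j)\bigr)V_j^\vartheta(x).
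\]
If $j\ge k$, then $x_{j+1}=0$ and $\delta_j=h_j(\theta_j)V_j^\vartheta(x)\ge0$.
If $j<k$ and $\theta_j\le R$, then $\delta_j=0$. If $j<k$ and $\theta_j>R$, then
$\theta_j'=R$ and $Rx_{j+1}\ge x_1$, so that \eqref{eq:G} and~\eqref{eq:Vbound} give
\[
\delta_j\ge\bigl(h_j(R)-h_j(\theta_j)\bigr)
\bigl(jp_jRx_{j+1}-V_j^\vartheta(x)\bigr)\ge0.
\]
This completes the induction, and $j=d$ gives the assertion.

\medskip
\noindent$\bullet$ \emph{The vector $u$.}
Let $\vartheta\in\Theta'$, $j\in\ic{1,k}$ and $\lz(z)\le j$. Let
$\vartheta''\in\Theta$ be obtained from~$\vartheta$ by replacing $\theta_n$
with~$\infty$ for all $n\ge j$. Then
$V_j^\vartheta(z^\downarrow)=V_d^{\vartheta''}(z^\downarrow)\le\tn{z}$. Since
$z^\downarrow_n=0$ for $n>j$, the recursion~\eqref{eq:recursion} gives
\[
\scal{z}{w(\vartheta)}\le V_d^\vartheta(z^\downarrow)
=V_j^\vartheta(z^\downarrow)\prod_{n=j}^{k-1}\bigl(1-h_n(\theta_n)\bigr)
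\le\tn{z}\prod_{n=j}^{k-1}\bigl(1-h_n(R)\bigr).
\]
So every $w(\vartheta)$, $\vartheta\in\Theta'$, satisfies the inequalities
in~\eqref{eq:certificate}. Take a sequence in~$\Theta'$ along which
$\scal{x}{w(\vartheta)}$ tends to~$\tn{x}$, and let $u$ be a cluster point of the
corresponding vectors $w(\vartheta)\in[0,1]^d$. Then $u$ satisfies the same
inequalities, $\scal{x}{u}=\tn{x}$ and $\tn{u}_\star\le1$, whence $\tn{u}_\star=1$.
\end{proof}

When all the functions $h_j$ vanish, no construction is needed: for any
symmetric norm, \eqref{eq:certificate} holds with any $u$ such that
$\tn{u}_\star=1$ and $\scal{x}{u}=\tn{x}$.

\section{Exact norm ratios and optimal Capra-subgradients}
\label{sec:main}

We treat shifted weights and Capra-subgradients in \S\ref{sec:shift}, and powers
of a weight in \S\ref{sec:powers}. In both cases, the compatibility
condition~\eqref{eq:compatible} turns out to hold automatically, so that the
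inequalities of Proposition~\ref{pr:obstruction} are the only obstruction.

\subsection{Shifted ratios and the size of Capra-subgradients}
\label{sec:shift}

\begin{theorem}
\label{th:main}
Let $\varphi$ be a nondecreasing weight, and let $T:[1,\infty[\,\to[0,\infty]$ be
nondecreasing. For $k\in\ic{1,d-1}$, set
\[
h_k(R)=\frac{\varphi(k+1)-\varphi(k)}{\varphi(k+1)+T(R)},
\]
with value $0$ when $T(R)=\infty$. Then the four assertions below are equivalent.
\begin{enumerate}
\item[(a)] There is a source norm such that, at every $x\neq0$ with
$T(\kappa(x))<\infty$, some $y\in\partial_{\cc}(\varphi\circ\lz)(x)$ satisfies
$\tn{y}_\star\le\varphi(\lz(x))+T(\kappa(x))$.
\item[(b)] There is a source norm such that, for every $x\neq0$ and every real
$t\ge T(\kappa(x))$,
\[
\frac{\tn{x}_{(\varphi+t)}}{\tn{x}}-t
=(\varphi\circ\lz)^{\cc\cc'}(x)=\varphi\bigl(\lz(x)\bigr).
\]
\item[(c)] There are a norm $D$ and, for each $R$ with $T(R)<\infty$, a norm $N_R$
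such that $\varphi\circ\lz=N_R/D-T(R)$ on~$\XX_R$.
\item[(d)] For all $k\in\ic{1,d-1}$, we have
$\displaystyle(k+1)\,h_k(1)+k\int_1^\infty h_k(R)\dd R\le1$.
\end{enumerate}
When they hold, one symmetric source norm satisfies both {\rm(a)} and~{\rm(b)}.
\end{theorem}

\begin{proof}
\noindent$\bullet$
(a) implies (b), with the same source norm, by Proposition~\ref{pr:limit}.
Since $T$ is nondecreasing, (b) implies (c) with $D=\tn{\cdot}$ and
$N_R=\tn{\cdot}_{(\varphi+T(R))}$.

\medskip
\noindent$\bullet$
(c) implies (d) by Proposition~\ref{pr:obstruction}, applied to $h=h_k$ and to
the numerators $N_R/(\varphi(k+1)+T(R))$ when $T(R)<\infty$, and $D$ otherwise.

\medskip
\noindent$\bullet$
We suppose that (d) holds, and we first show that some symmetric norm has
property~\eqref{eq:certificate}. This is clear if all the $h_k$ vanish.
Otherwise, $T(1)<\infty$ and $\varphi$ is not constant. Set
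\[
g_j=\frac1{\varphi(j+1)+T},\qquad\varepsilon_j=\varphi(j+1)-\varphi(j).
\]
One of the $\varepsilon_j$ is positive, so one of the $g_j$ is integrable by~(d).
As these functions are within constant factors of one another, they all are
profiles.

We check~\eqref{eq:compatible}. If $T(\theta)=\infty$, its left-hand side is zero.
Otherwise, let $\tau=T(\theta)$ and $\tau_1=T(1)$, extend $T$ by $\tau_1$ on
$[0,1]$, and define
\[
E(c,\sigma)=\int_0^\infty\frac{c+\min\{\sigma,T(R)\}}{c+T(R)}\dd R,
\quad c>0,\quad\sigma\in\{\tau_1,\tau\}.
\]
With $c=\varphi(j+1)$ and $c'=\varphi(j)\le c$, we have
\[
G_j(\theta)=\frac{E(c,\tau)}{c+\tau},\qquad
G_{j-1}(\theta)=\frac{E(c',\tau)}{c'+\tau},\qquad
1-h_j(\theta)=\frac{c'+\tau}{c+\tau},
\]
and the same formulas hold with $(1,\tau_1)$ in place of $(\theta,\tau)$. After
substitution and division by $(c'+\tau_1)/(c+\tau)$,
inequality~\eqref{eq:compatible} becomes
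\begin{equation}
\frac{E(c,\tau)}{E(c,\tau_1)}\le\frac{E(c',\tau)}{E(c',\tau_1)}.
\label{eq:E}
\end{equation}
Since $T\ge\tau_1$, the quantity
$E(c,\tau_1)=\int_0^\infty(c+\tau_1)/(c+T(R))\dd R$ is positive and nondecreasing
in~$c$, whereas
\[
E(c,\tau)-E(c,\tau_1)=\int_0^\infty\frac{\min\{\tau,T(R)\}-\tau_1}{c+T(R)}\dd R
\]
is nonnegative and nonincreasing in~$c$. This proves~\eqref{eq:E}, and
Proposition~\ref{pr:construction} provides the norm.

We now deduce~(a). Let $x\neq0$, $k=\lz(x)$, $R=\kappa(x)$ and $t=T(R)<\infty$. Take
$u$ as in~\eqref{eq:certificate} and set $y=(\varphi(k)+t)u$, so that
$\cc(x,y)=\tn{y}_\star=\varphi(k)+t$. The product in~\eqref{eq:certificate}
telescopes to $(\varphi(j)+t)/(\varphi(k)+t)$. Hence $\dc{y}{j}\le\varphi(j)+t$ for
$j\in\ic{1,k}$. The same bound holds for $j>k$ since $\varphi$ is nondecreasing.
By~\eqref{eq:conjugate}, we get
$(\varphi\circ\lz)^{\cc}(y)\le t=\cc(x,y)-\varphi(k)$, so $y$ is a
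Capra-subgradient at~$x$.
\end{proof}

For the $\lz$ pseudonorm itself, a single inequality remains.

\begin{corollary}
\label{co:subgradients}
Let $\Gamma:[1,\infty[\,\to[d,\infty[$ be nondecreasing. There is a source norm for
which $\lz$ has, at every $x\neq0$, a Capra-subgradient~$y$ with
$\tn{y}_\star\le\Gamma(\kappa(x))$ if and only if
\begin{equation}
\frac{d}{\Gamma(1)}+(d-1)\int_1^\infty\frac{\mathrm{d}R}{\Gamma(R)}\le1.
\label{eq:Gamma}
\end{equation}
\end{corollary}

\begin{proof}
Take $\varphi=\Id$ and $T=\Gamma-d$. The quantity
\[
J_k(h_k)=\frac{k+1}{k+1+T(1)}+\int_1^\infty\frac{k}{k+1+T(R)}\dd R
\]
is nondecreasing in~$k$, and it equals the left-hand side of~\eqref{eq:Gamma} for
$k=d-1$. So \eqref{eq:Gamma} implies (d), hence~(a), in Theorem~\ref{th:main}.

Conversely, suppose that such subgradients exist, and let
$N_R=\tn{\cdot}_{(\Id+T(R))}/\Gamma(R)$. By Proposition~\ref{pr:limit}, we have
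$N_R(x)=\tn{x}$ when $x\in\XX_R$ and $\lz(x)=d$, and
$N_R(x)\le(1-1/\Gamma(R))\tn{x}$ when $\lz(x)=d-1$.
Proposition~\ref{pr:obstruction}, with $k=d-1$ and $h=1/\Gamma$,
gives~\eqref{eq:Gamma}.
\end{proof}

\paragraph{Examples.}
The bound $\Gamma(R)=CR(1+\ln R)^2$ is attainable exactly when $C\ge2d-1$. The
bound $\Gamma(R)=CR(1+\ln R)$ is attained by no source norm, whatever the
constant~$C$.

For comparison, let the source norm be $\|\cdot\|_p$, with $1<p<\infty$ and
$1/p+1/q=1$; this is the setting of~\cite{LCD}. Let $y\in\partial_{\cc}\lz(x)$ at
$x=(1,\dots,1,1/R)$, and let $\lambda=\cc(x,y)$. By~\eqref{eq:conjugate},
$\dc{y}{j}\le\lambda-d+j$ for all~$j$. The cases $j=0$ and $j=d$ show that
$\lambda=\|y\|_q>0$, so that $y$ is a positive multiple of $(1,\dots,1,R^{1-p})$,
by the equality case of H\"older's inequality. With $\eta=R^{-p}/(d-1)$, the case
$j=d-1$ gives
$\lambda-1\ge\lambda(1+\eta)^{-1/q}\ge\lambda(1-\eta/q)$. Hence
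\[
\|y\|_q\ge q(d-1)R^p.
\]
As $R\to\infty$, the source norm that attains $(2d-1)R(1+\ln R)^2$ thus does
better than every one of these $\ell_p$ norms, by a power of~$R$.

\subsection{Powers of a function of $\lz$ as exact norm ratios}
\label{sec:powers}

We now determine when~\eqref{eq:known} is an equality as it stands, with no
shift, for a scale of powers of a weight.

\begin{theorem}
\label{th:powers}
Let $\varphi$ be a nondecreasing weight, and let
$\alpha:[1,\infty[\,\to[0,\infty[$ be nonincreasing. Set
$\psi_R=\varphi^{\alpha(R)}$ and $h_k(R)=1-\psi_R(k)/\psi_R(k+1)$. Then the three
assertions below are equivalent.
\begin{enumerate}
\item[(a)] There is a source norm such that
$\tn{x}_{(\psi_R)}/\tn{x}=\varphi(\lz(x))^{\alpha(R)}$ for all $R\ge1$ and
$x\in\XX_R$.
\item[(b)] There are norms $D$ and $N_R$, $R\ge1$, such that
$N_R/D=(\varphi\circ\lz)^{\alpha(R)}$ on~$\XX_R$.
\item[(c)] We have $J_k(h_k)\le1$ for all $k\in\ic{1,d-1}$.
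\end{enumerate}
\end{theorem}

\begin{proof}
\noindent$\bullet$
Clearly (a) implies~(b), and (b) implies~(c) by
Proposition~\ref{pr:obstruction}, applied to the numerators $N_R/\psi_R(k+1)$.

\medskip
\noindent$\bullet$
We suppose that (c) holds, and we show that some symmetric norm has
property~\eqref{eq:certificate}. As before, we may assume that the $h_k$ do not
all vanish, so that $\beta_1=\alpha(1)>0$ and $\varphi$ is not constant. We have
$h_j=\varepsilon_jg_j$ with
\[
\varepsilon_j=\ln\frac{\varphi(j+1)}{\varphi(j)},\qquad
g_j(R)=\int_0^{\alpha(R)}\mathrm{e}^{-\varepsilon_jv}\dd v.
\]
Each $g_j$ is within a constant factor of~$\alpha$, and one of them is integrable
by~(c). So they all are profiles, and $\alpha$ is integrable. Extend $\alpha$
by~$\beta_1$ on $[0,1]$. Let $\mu(v)$ be the Lebesgue measure of
$\{R\ge0\mid\alpha(R)>v\}$, which is nonincreasing and integrable in~$v$, and set
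\[
F_s(\beta)=\int_0^\beta\mu(v)\,\mathrm{e}^{-sv}\dd v,\quad s\ge0.
\]
By Fubini's theorem, $G_j(\theta)=F_{\varepsilon_j}(\alpha(\theta))$. If
$\alpha(\theta)=0$, the left-hand side of~\eqref{eq:compatible} is zero. Otherwise,
with $\beta=\alpha(\theta)\in\,]0,\beta_1]$, $s=\varepsilon_j$ and
$s'=\varepsilon_{j-1}$, inequality~\eqref{eq:compatible} reads
\begin{equation}
\frac{\mathrm{e}^{s\beta}F_s(\beta)}{\mathrm{e}^{s\beta_1}F_s(\beta_1)}
\le\frac{F_{s'}(\beta)}{F_{s'}(\beta_1)}.
\label{eq:F}
\end{equation}
On $[\beta,\beta_1]$, the functions $F_s$ and $F_{s'}$ are positive and Lipschitz.
We have $F_s\le F_0$ and $F_{s'}(v)\ge\mathrm{e}^{-s'v}F_0(v)$. We also have
$sF_s(v)\ge\mu(v)(1-\mathrm{e}^{-sv})$, because $\mu$ is nonincreasing. Hence, for
almost every $v\in[\beta,\beta_1]$,
\[
\frac{\mathrm{d}}{\mathrm{d}v}\ln\bigl(\mathrm{e}^{sv}F_s(v)\bigr)
=\frac{sF_s(v)+\mu(v)\mathrm{e}^{-sv}}{F_s(v)}
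\ge\frac{\mu(v)}{F_0(v)}
\ge\frac{\mu(v)\mathrm{e}^{-s'v}}{F_{s'}(v)}
=\frac{\mathrm{d}}{\mathrm{d}v}\ln F_{s'}(v).
\]
Integration over $[\beta,\beta_1]$ gives~\eqref{eq:F}, and
Proposition~\ref{pr:construction} provides the norm.

Finally, let $x\in\XX_R$ with $\lz(x)=k$, and take $u$ as
in~\eqref{eq:certificate}. The vector $y=\psi_R(k)u$ satisfies
$\dc{y}{j}\le\psi_R(j)$ for all $j\in\ic{1,d}$. By~\eqref{eq:numerator},
$\tn{x}_{(\psi_R)}\ge\psi_R(k)\tn{x}$, and \eqref{eq:known} gives the opposite
inequality. This proves~(a).
\end{proof}

\begin{corollary}
\label{co:powers}
For $\varphi=\Id$, the assertions of Theorem~\ref{th:powers} hold in every
dimension~$d$ if and only if
\begin{equation}
\alpha(1)+\int_1^\infty\alpha(R)\dd R\le1.
\label{eq:alpha}
\end{equation}
\end{corollary}

\begin{proof}
Here $h_k=1-\mathrm{e}^{-s\alpha}$ with $s=\ln(1+1/k)$, so $kh_k\to\alpha$ pointwise
as $k\to\infty$. If $J_k(h_k)\le1$ for all~$k$, Fatou's lemma
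gives~\eqref{eq:alpha}. Conversely, suppose that \eqref{eq:alpha} holds, and let
$\beta=\alpha(1)\le1$. Since $h_k\le s\alpha$, we have
\[
J_k(h_k)\le(k+1)(1-\mathrm{e}^{-s\beta})+ks(1-\beta).
\]
The right-hand side equals~$1$ at $\beta=1$, and its derivative
$s((k+1)\mathrm{e}^{-s\beta}-k)$ is nonnegative on $[0,1]$. So $J_k(h_k)\le1$.
\end{proof}

For example, in every dimension, one denominator~$D$ and suitable
numerators~$N_R$ give
\[
\lz(x)\ge\Bigl(\frac{N_R(x)}{D(x)}\Bigr)^{2R(1+\ln R)^2},
\quad\forall x\neq0,\quad\forall R\ge1,
\]
with equality as soon as $R\ge\kappa(x)$.

\begin{remark}
\label{rk:general}
For an arbitrary family of weights~$\psi_R$, the conditions $J_k(h_k)\le1$ are not
sufficient. Take $d=3$, $\psi_1=(1,2,5/2)$, $\psi_R=(1,1,5/4)$ for $1<R\le2$, and
$\psi_R=(1,1,1)$ for $R>2$. The functions $h_k(R)=1-\psi_R(k)/\psi_R(k+1)$ are
nonincreasing, and $J_1(h_1)=J_2(h_2)=1$. Suppose that $N_R=(\psi_R\circ\lz)D$
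on~$\XX_R$, for norms that we may take symmetric by averaging. The triangle
inequality for~$N_1$ gives $D(1,1,0)\le D(1,0,0)$. That for~$N_2$ then gives
$\frac54D(2,1,1)\le2D(1,1,0)\le D(2,0,0)$, contradicting~\eqref{eq:Fan}. In
particular, assumption~\eqref{eq:compatible} cannot be dropped from
Proposition~\ref{pr:construction}.
\end{remark}

\section{Exact norm ratios for the rank function}
\label{sec:rank}

We consider real $m\times n$ matrices, with $d=\min\{m,n\}\ge2$ and the trace
scalar product. Let $s(X)\in\RR^d$ be the nonincreasing vector of singular values
of~$X$. The rank of~$X$ is $\lz(s(X))$, and $\kappa(s(X))$ is its condition
number. The definitions of Sect.~\ref{sec:background} make sense with the rank in
place of~$\lz$, and formula~\eqref{eq:conjugate} remains true for any source norm
on matrices \cite[Proposition~6]{BCDP}. The rank is shown in~\cite{BCDP} to be
equal to its Capra-biconjugate for the Frobenius norm.

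\begin{corollary}
Theorems~\ref{th:main} and~\ref{th:powers} remain true, with the same integral
conditions, when $\RR^d$, $\lz$ and the dynamic range are replaced by the space of
$m\times n$ matrices, the rank and the condition number. The source norm can be
chosen unitarily invariant.
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{pr:limit} uses only~\eqref{eq:conjugate}
and~\eqref{eq:numerator}, so it applies to matrices, and it
yields~\eqref{eq:known} for them. This gives the implications
(a)$\Rightarrow$(b)$\Rightarrow$(c) of Theorem~\ref{th:main}; the implication
(a)$\Rightarrow$(b) of Theorem~\ref{th:powers} is immediate. Restricting $D$ and
$N_R$ to diagonal matrices shows that the integral conditions are necessary.

If they hold, let $\tn{\cdot}$ be the symmetric norm with
property~\eqref{eq:certificate} obtained above, and take $\tn{s(\cdot)}$ as source
norm. Given a singular value decomposition $X=U\operatorname{diag}(s(X))V^\top$ of
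a nonzero matrix, let $u$ satisfy~\eqref{eq:certificate} at $x=s(X)$, and set
$Y=U\operatorname{diag}(u)V^\top$. Then $\scal{X}{Y}=\tn{s(X)}$. For $Z$ of rank at
most~$j$, von Neumann's inequality gives
\[
\scal{Z}{Y}\le\scal{s(Z)}{u^\downarrow}\le\tn{s(Z)}\,\dc{u}{j}.
\]
So $Y$ satisfies the matrix version of~\eqref{eq:certificate}, and the last
paragraphs of the proofs of both theorems apply without change.
\end{proof}

\section{Conclusion}

Once shifted, the norm ratio lower bounds of~\cite{CD} recover the whole
Capra-biconjugate. They reach a function of~$\lz$ at a finite shift exactly where
a Capra-subgradient exists. For every nondecreasing weight, we have determined
all the nondecreasing bounds on this shift, and on the size of the subgradients,
that a source norm can guarantee in terms of the dynamic range.
Table~\ref{tab:results} displays the outcome for~$\lz$. The step from its second
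row to the last two is the cost of using a single source norm for all dynamic
ranges.

\begin{table}[htbp]
\centering
\begin{tabular}{||l|l|l||}
\hline\hline
source norm & values of $R$ & worst-case least dual norm on $\XX_R$\\
\hline\hline
$\ell_p$, $1<p<\infty$ & all & at least $q(d-1)R^p$\\
\hline
best norm for one range & one & exactly $1+(d-1)R$\\
\hline
a norm of the form~\eqref{eq:norm} & all & at most $(2d-1)R(1+\ln R)^2$\\
\hline
any norm & all & not $O(R\ln R)$ as $R\to\infty$\\
\hline\hline
\end{tabular}
\caption{Size of the Capra-subgradients of~$\lz$. The second row comes from the
proof of Corollary~\ref{co:subgradients}, with $\Gamma$ constant on $[1,R]$ and
infinite beyond.}
\label{tab:results}
\end{table}

We have not characterized arbitrary families of weights (see
Remark~\ref{rk:general}), nor have we studied whether smaller Capra-subgradients
improve algorithms for sparse optimization.

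\appendix
\section{Background on symmetric norms}
\label{sec:appendix}

The following facts are classical; see \cite[Chapters~II and~IV]{Bhatia}.

\paragraph{Vectors.}
For any norm $N$ on~$\RR^d$, the average $\bar N(x)$ of $N(Px)$ over all signed
permutations~$P$ is a symmetric norm. If the source norm is symmetric, so are its
dual coordinate norms. Every symmetric norm~$N$ obeys Ky Fan's dominance
principle:
\begin{equation}
S_j(x)\le S_j(z),\ \forall j\in\ic{1,d}\implies N(x)\le N(z).
\label{eq:Fan}
\end{equation}
If $w_1\ge\dots\ge w_d\ge0$ and $w_1>0$, the rearrangement inequality gives
\begin{equation}
\scal{x^\downarrow}{w}=\max_P\ \scal{Px}{w},
\label{eq:sorted}
\end{equation}
so that $x\mapsto\scal{x^\downarrow}{w}$ is a symmetric norm, known as a Lorentz or
sorted $\ell_1$ norm.

\paragraph{Matrices.}
By results of von Neumann, $X\mapsto N(s(X))$ is a unitarily invariant norm
whenever $N$ is a symmetric norm, and
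$\scal{X}{Y}=\operatorname{Tr}(XY^\top)\le\scal{s(X)}{s(Y)}$ for all $X$ and~$Y$.

\end{document}
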